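# A Two-Case Proof of the Cost Bound for Learning Semantic Parsers from User Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic parser that consults its user only when uncertain needs few annotations, but it also trains on its own unnoticed errors. Yao et al. (2020) bound the resulting loss for their NEIL algorithm by the rate of confident mistakes. We give a simpler proof of this bound under the same assumptions. The proof considers one question at a time and has two cases: if the gold parse contains no confident mistake, NEIL reproduces it, and otherwise a single mistake pays for the loss on the whole parse. It needs no distance between state distributions, conditioning, or product of probabilities. A small variation gives the optimal coefficient of the mistake rate.

## 1 Introduction

Interactive semantic parsers can obtain training data from the people who use them. In NEIL (Yao et al., 2020), the parser requests a demonstration when it is uncertain and accepts its own prediction otherwise. A confident but wrong prediction therefore leads it away from the gold parse, so the states used for training differ from those used for evaluation.

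The main theorem of Yao et al. (their Theorem 5.2) bounds the cost of this mismatch. Before applying a no-regret assumption, their proof takes four steps:

1. It changes the state distribution at the price of an $L_1$ distance.
2. It writes the training distribution as a mixture containing the expert distribution.
3. It expresses the mixture weight as a product involving query rates and conditional error rates.
4. It bounds the deviation of this product from one by a sum.

In this paper, we replace all four steps with *one inequality that holds for each individual question*. Averaging it and applying the same assumption proves the theorem with its original constant (Section 5.2). The proof uses no earlier result. It also avoids the mixture identity of steps 2–3, which can fail for NEIL (Appendix A.2).

## 2 Related Work

**Analysis of NEIL.** The algorithm, the cost function and the theorem are due to Yao et al. (2020), and we know of no later proof of the theorem. Their argument adapts the analysis of DAgger (Ross et al., 2011, Lemma 4.1 and Theorem 4.1). We keep the last step of both analyses, which bounds the best policy by the average and applies the regret bound.

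**Compounding Errors in Imitation Learning.** Charging a trajectory's loss to its first mistake is a classical idea, and it underlies the quadratic bound of Ross and Bagnell (2010, Theorem 2.1). That theorem offers the closest alternative route: one can apply it to NEIL's executed policy, taking one minus the learner's loss as the state cost. This moves the work into their proof, which splits each state distribution according to whether a mistake has occurred and tracks the probability of that event. Trajectory-level comparisons also appear in the coupling argument of Rajaraman et al. (2020), the counterfactual expert trajectories of Sekhari et al. (2023), and the analysis of Foster et al. (2024). Our contribution is to show that, for NEIL, this idea reduces to comparing two finite sums and replaces the entire distributional argument.

**Errors in Greedy Decoding.** We use the elementary fact that an action which loses the argmax has probability at most $1/2$. Deng et al. (2026, proof of Proposition 1) apply the same fact at the first mismatch of a greedy decoder.

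## 3 Preliminaries

We work in the model analyzed by Yao et al. (2020). Questions $q$ are drawn from a fixed distribution on strings, and we discard those of probability zero. A parse consists of $T$ actions from a finite set. The *state* at step $t$ is $s_t=(q,a_{1:t-1})$, and a *policy* $\pi$ gives action $a$ probability $p_\pi(a\mid s)$ in state $s$.

The user acts as an *expert policy* $\pi^*$ and answers a query at $s$ with the action $a^*(s)$. Each question has a single gold parse, obtained by following $\pi^*$. We call its states $s_1^*,\dots,s_T^*$ the *gold states*.

Finally, $d_\pi$ is the distribution of the state at a uniformly random step when $\pi$ is run on a random question. Thus, for any bounded function $f$,

$$
T\,\mathbb{E}_{s\sim d_\pi}[f(s)]=\mathbb{E}\Big[\sum_{t=1}^T f(s_t)\Big], \tag{1}
$$

where $s_1,\dots,s_T$ are the states of that run.

## 4 The NEIL Algorithm

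NEIL produces policies $\hat\pi_1,\dots,\hat\pi_N$ in a class $\Pi$, using a confidence threshold $\mu$. Let $\hat a_i(s)$ be the most probable action of $\hat\pi_i$ at $s$, with ties broken by a fixed rule. Iteration $i$ parses $m$ questions with the *executed policy*

$$
\pi_i(s)=\begin{cases}\hat a_i(s) & \text{if } p_{\hat\pi_i}(\hat a_i(s)\mid s)\ge\mu,\\ a^*(s) & \text{otherwise.}\end{cases}
$$

The resulting state-action pairs join the data on which $\hat\pi_{i+1}$ is trained. The training procedure enters the analysis only through Assumption 5.1 below.

We say that $\hat\pi_i$ makes a *confident mistake* at $s$ if the first branch applies and $\hat a_i(s)\ne a^*(s)$. At every other state, $\pi_i$ takes the expert's action.

## 5 Theoretical Analysis

In this section, we recall the quantities in the theorem and then give its complete proof. As in the original statement, each iteration has unlimited samples ($m=\infty$). Appendix A.3 treats finite $m$.

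### 5.1 Cost Function and No-regret Assumption

The loss of a policy at a state, its *cost*, and its expected loss in iteration $i$ are

$$
\ell(s,\pi)=1-p_\pi(a^*(s)\mid s),\qquad
J(\pi)=T\,\mathbb{E}_{s\sim d_{\pi^*}}[\ell(s,\pi)],\qquad
\ell_i(\pi)=\mathbb{E}_{s\sim d_{\pi_i}}[\ell(s,\pi)].
$$

Note that $0\le\ell\le1$. The bound involves three further quantities:

- $\epsilon_N=\min_{\pi\in\Pi}\frac1N\sum_{i=1}^N\ell_i(\pi)$ is the smallest average loss in hindsight.
- $e_i$ is the probability that $\hat\pi_i$ makes a confident mistake at $s\sim d_{\pi^*}$.
- $\ell_{\max}$ is the largest loss met in training, that is, the supremum of $\ell(s,\hat\pi_i)$ over $i\le N$ and states with $d_{\pi_i}(s)>0$.

The hypothesis of the theorem is Assumption A.1 of Yao et al. (2020).

**Assumption 5.1 (No regret).** *We have $\frac1N\sum_{i=1}^N\ell_i(\hat\pi_i)\le\epsilon_N+\gamma_N$, where $\gamma_N\in\tilde O(1/N)$.*

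As in their paper, "$N$ is $\tilde O(T)$" means that $N$ is of order $T$ up to logarithmic factors, chosen so that $T\gamma_N=O(1)$.

### 5.2 Cost Bound of NEIL

Fix an iteration $i$ and a question $q$, and let $s_1,\dots,s_T$ be the states visited by $\pi_i$. Write

$$
G=\sum_{t=1}^T\ell(s_t^*,\hat\pi_i),\qquad R=\sum_{t=1}^T\ell(s_t,\hat\pi_i)
$$

for the total loss along the gold parse and along the actual run. Let $K$ be the number of gold states at which $\hat\pi_i$ makes a confident mistake.

**Lemma 5.1.** $G\le R+2T\ell_{\max}K$.

*Proof.* If $K=0$, then $\pi_i$ takes the expert's action at every gold state. The run is therefore the gold parse, and $G=R$.

If $K\ge1$, the run follows the gold parse up to the first state with a confident mistake. There, some other action is at least as probable as the gold one, so the loss is at least $1/2$. Since the run visits this state, $2\ell_{\max}\ge1$. Hence $G\le T\le 2T\ell_{\max}K$, while $R\ge0$. ∎

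Now average over $q$. By Eq. (1), we have $\mathbb{E}[G]=J(\hat\pi_i)$, $\mathbb{E}[R]=T\ell_i(\hat\pi_i)$ and $\mathbb{E}[K]=Te_i$, so

$$
J(\hat\pi_i)\le T\big[\ell_i(\hat\pi_i)+2T\ell_{\max}e_i\big]. \tag{2}
$$

Averaging over $i$ and applying Assumption 5.1 gives

$$
\min_{i\le N}J(\hat\pi_i)\le\frac1N\sum_{i=1}^N J(\hat\pi_i)\le T\Big[\epsilon_N+\frac{2T\ell_{\max}}{N}\sum_{i=1}^Ne_i\Big]+T\gamma_N. \tag{3}
$$

This proves the theorem.

**Theorem 5.1 (Yao et al., 2020, Theorem 5.2).** *Under Assumption 5.1, if $N$ is $\tilde O(T)$, then some $\hat\pi\in\{\hat\pi_1,\dots,\hat\pi_N\}$ satisfies*

$$
J(\hat\pi)\le T\Big[\epsilon_N+\frac{2T\ell_{\max}}{N}\sum_{i=1}^Ne_i\Big]+O(1).
$$

**Remarks.** The proof is short because $K$ counts confident mistakes on the *entire* gold parse, including states that the run never reaches. Its mean is then $Te_i$ by definition, however the mistakes at different steps are correlated.

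The observation about $1/2$ is needed only because $\ell_{\max}$ covers just the states met in training. If $\ell_{\max}$ is instead taken to bound the loss at every state, the second case is simply $G\le T\ell_{\max}$, and the factor $2$ disappears. Appendix A.1 gives the optimal coefficient.

## 6 Conclusion and Future Work

The cost bound of NEIL follows from a two-case comparison on a single question, averaged over questions and iterations. Like the original theorem, it is conditional on the no-regret assumption, which concerns expert labels that the algorithm only partly observes. A natural next step is to identify training procedures for which this assumption provably holds.

## A Additional Analysis

This appendix sharpens the coefficient (A.1), examines the original mixture identity (A.2), and covers finite samples (A.3). None of it is needed for Theorem 5.1. We write $\bar e=\frac1N\sum_{i=1}^N e_i$.

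### A.1 Optimal Coefficient

Let $\lambda\le1$ be the supremum of $\ell(s,\hat\pi_i)$ over all $i\le N$ and all gold states $s$. Because $s_1=s_1^*$, the sums $G$ and $R$ share their first term, so $G\le R+(T-1)\lambda$. Since $G=R$ when $K=0$, we always have $G\le R+(T-1)\lambda K$. Averaging as in Section 5.2 gives the following bound.

**Theorem A.1.** *Under Assumption 5.1,*

$$
\min_{i\le N}J(\hat\pi_i)\le T\big[\epsilon_N+\gamma_N+(T-1)\lambda\bar e\big].
$$

This implies Eq. (3), because $\lambda\le1\le2\ell_{\max}$ whenever $\bar e>0$. The next example shows that equality can hold.

**Example.** Let $T\ge2$, $1/2<\mu\le1$ and $0<\rho<1$. The actions are $0,1,2$, and the expert always chooses $0$. There are two questions, a hard one of probability $\rho$ and an easy one. The class $\Pi$ contains a single policy, defined as follows:

- At the initial state of the hard question, it puts all its mass on action $1$.
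- At the later gold states of the hard question, it splits its mass equally between actions $1$ and $2$.
- At every other state, it puts all its mass on action $0$.

The triple $(G,R,K)$ equals $(T,1,1)$ on the hard question and $(0,0,0)$ on the easy one. Therefore $J(\hat\pi_i)=\rho T$, $\epsilon_N=\bar e=\rho/T$ and $\lambda=1$, and we may take $\gamma_N=0$. Both sides of Theorem A.1 equal $\rho T$.

### A.2 Connection to the Original Proof

The proof of Lemma A.1 in Yao et al. (2020) starts from the identity

$$
d_{\pi_i}=c\,d_{\pi^*}+(1-c)\,d,\qquad c=\prod_{t=1}^T(1-e_{it}),
$$

where $d$ is a state distribution and $e_{it}$ is the probability of a confident mistake at $s_t^*$. In the example above, $c=1-\rho$. The identity would then give the second gold state of the hard question mass at least $(1-\rho)\rho/T>0$ under $d_{\pi_i}$. However, $\pi_i$ never visits that state, so no such $d$ exists. The analogous identity is valid for DAgger, where the switch between policies is a coin flip independent of the state.

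The conclusion of their lemma is nevertheless true. On any question, the actual run and the gold parse differ by at most $TK$ in their number of visits to any set $S$ of states, since they coincide when $K=0$. Eq. (1) then gives $|d_{\pi_i}(S)-d_{\pi^*}(S)|\le Te_i$ for every $S$, which is their bound $\|d_{\pi_i}-d_{\pi^*}\|_1\le2Te_i$.

### A.3 Cost Bound with Finite Samples

Suppose that each iteration draws $m$ fresh independent questions. Let $\tilde\ell_i(\pi)$ be the mean of $\ell(s,\pi)$ over the $mT$ states visited in iteration $i$, and let $\tilde\epsilon_N=\min_{\pi\in\Pi}\frac1N\sum_i\tilde\ell_i(\pi)$. The no-regret assumption now reads

$$
\frac1N\sum_{i=1}^N\tilde\ell_i(\hat\pi_i)\le\tilde\epsilon_N+\tilde\gamma_N. \tag{4}
$$

Eq. (2) holds for every realization of the policies, so it remains to compare $\ell_i$ with $\tilde\ell_i$. This step follows Ross et al. (2011) and Yao et al. (2020). It uses the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967): for $0<\delta<1$, the average of $n$ martingale differences with values in $[-1,1]$ is at most $\sqrt{2\log(1/\delta)/n}$ with probability at least $1-\delta$.

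Let $R_{ij}$ be the value of $R$ on question $j$ of iteration $i$, and put $Y_{ij}=\ell_i(\hat\pi_i)-R_{ij}/T\in[-1,1]$. By Eq. (1), $Y_{ij}$ has mean zero given everything that precedes this question. The average of these $mN$ martingale differences is $\frac1N\sum_i[\ell_i(\hat\pi_i)-\tilde\ell_i(\hat\pi_i)]$. Bounding it by Azuma–Hoeffding, averaging Eq. (2) over $i$, and applying Eq. (4) gives the following result.

**Theorem A.2.** *Under Eq. (4), with probability at least $1-\delta$,*

$$
\min_{i\le N}J(\hat\pi_i)\le T\big[\tilde\epsilon_N+2T\ell_{\max}\bar e\big]+T\tilde\gamma_N+T\sqrt{\frac{2\log(1/\delta)}{mN}}.
$$

The last two terms are $O(1)$ once $\tilde\gamma_N=O(1/T)$ and $mN\ge T^2\log(1/\delta)$. This recovers the finite-sample bound of Yao et al. (2020, Theorem A.3).
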